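\documentclass[12pt,letterpaper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cl}[1]{\langle #1\rangle}
\renewcommand{\section}[1]{\bigskip\begin{center}{\Large\scshape #1}\end{center}}
\renewcommand{\subsection}[1]{\medskip\begin{center}{\large\itshape #1}\end{center}}
\renewcommand{\subsubsection}[1]{\par\vspace{2ex}\noindent\textit{#1.}---}
\newcommand{\rf}{\par\noindent\hangindent=2em}

\begin{document}
\noindent RH: TERRACES AND SUPPORT THRESHOLDS

\bigskip
\begin{center}
{\Large\bf Can a phylogenetic terrace hide from the bootstrap?}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\subsubsection{Abstract} Missing sequences can make many trees tie in
score, and a false clade that is common among the trees of such a terrace
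can receive bootstrap support near 100\%. We ask whether this can happen
without warning, so that the consensus tree is well resolved and well
supported everywhere. We give five results. First, if every split of a
binary tree occurs in more than 3/4 of the trees on a terrace, then the
terrace has no other tree. Every partly resolved tree has a similar
threshold, an explicit function of the degrees of its polytomies, above
which all its splits are correct. Second, these thresholds are exact for
every list of degrees. Third, if one taxon is sampled for all loci, the
exact threshold for binary trees falls to 3/5. Fourth, given such a taxon
and uniform tie-breaking, support above 7/9 on every edge rules out a
terrace at any sequence length. Fifth, support for quartets or rooted
triples carries no such guarantee. All triples of a tree can have frequency
arbitrarily close to 100\% while more than a fifth of them are false. In
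particular, the Kahn--Saks theorem on balanced pairs in partial orders has
no analogue for rooted trees.

\medskip\noindent (Keywords: terrace, bootstrap, consensus tree,
decisiveness, supertree)

\bigskip\bigskip

When different loci are sampled for different taxa, all trees that induce
the same subtree for each locus have the same parsimony score, and the same
likelihood if edge lengths are unlinked across loci. These sets of trees
are called terraces (Sanderson et al.\ 2011), and in published data sets
they can be enormous (Dobrin et al.\ 2018). Sanderson et al.\ (2015)
observed that, for long loci, the bootstrap proportion of a split is just
its frequency on the terrace. They gave an example with eight taxa in which
a false split occurs in 105 of 107 tied trees, and its support tends to
100\% as taxa are added. A related bias of majority-rule consensus toward
the more labile of two alternatives had been described in parsimony
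analysis (Sharkey and Leathers 2001; Sumrall et al.\ 2001).

That example comes with a warning sign. The false split is frequent because
two subtrees can be interleaved in many ways, and the interleaving leaves a
poorly resolved region beside it. Must there always be such a sign? Or can
a terrace produce a fully resolved tree, with 99\% support on every edge,
that is wrong?

Earlier work detects terraces from the pattern of taxon coverage (Steel and
Sanderson 2010; Chernomor et al.\ 2016), or corrects support by replacing
each bootstrap tree with the strict consensus of its terrace (Sanderson et
al.\ 2015; Dobrin et al.\ 2018). We know of no earlier result that limits
how misleading the uncorrected values can be. Here we show that a warning
sign is always present, and we determine exactly how faint it can be. The
answer does not depend on the numbers of taxa or loci. We then show that
the guarantee is peculiar to splits, and is lost if support is measured on
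quartets or triples.

\section{Background}
\subsection{Definitions}

\subsubsection{Trees} A tree on a taxon set $X$ has leaves labeled by $X$
and no vertex of degree two. A \emph{polytomy} is a vertex of degree at
least four, and a tree without one is \emph{binary}. The \emph{splits} of a
tree are the bipartitions of $X$ given by its interior edges. A
\emph{resolution} of a tree $U$ is a binary tree having all the splits of
$U$. The number of resolutions is
\[
N(U)=\prod_v(2\deg(v)-5)!!,
\]
where $v$ runs over the interior vertices. We write $T|Y$ for the subtree
induced on $Y\subseteq X$. A tree \emph{displays} the quartet $ab|cd$ if
its paths from $a$ to $b$ and from $c$ to $d$ are disjoint.

\subsubsection{Stands and terraces} We identify each locus with the set of
taxa sampled for it, and call a set of taxa \emph{covered} if it lies in
some locus. Following Sanderson et al.\ (2015), the \emph{stand} of a
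binary tree $T$ is the set of binary trees $T'$ with $T'|Y=T|Y$ for every
locus $Y$. The coverage is \emph{decisive} for $T$ if its stand is $\{T\}$.
Under parsimony or edge-unlinked likelihood every stand is a terrace. We
state our results for stands.

\subsubsection{Rooted trees} A taxon $\rho$ is \emph{comprehensive} if it
lies in every locus. In that case we regard trees as rooted trees on
$X-\{\rho\}$. A \emph{clade} is the set of leaves below a vertex, and is
\emph{trivial} if it is a single leaf or all leaves. We write $\cl{Y}$ for
the smallest clade containing $Y$. The rooted triple $ab|c$ is the quartet
$ab|c\rho$. A nontrivial clade with children $A,B$ and sibling $D$ is
\emph{distinguished} if some covered triple meets each of $A$, $B$ and $D$.

\subsubsection{Support} Given a probability distribution $\mu$ on binary
trees, the \emph{support} $\mu(\sigma)$ of a split, clade or quartet
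$\sigma$ is the probability that the tree has $\sigma$. If $\mu$ is uniform
on a stand $\cS$, we call this the \emph{frequency} of $\sigma$ in $\cS$
and write $f(\sigma)$. Frequencies are the bootstrap proportions
(Felsenstein 1985) in the setting of Sanderson et al.\ (2015). There the
loci are so long that the optimal trees of each replicate form the stand of
the true tree, and ties are broken uniformly at random. Any member of a
stand can play the role of the true tree.

\subsection{Known properties of stands}

We use three facts.

(A) A binary tree is determined by its quartets (Semple and Steel 2003). So
two binary trees lie in the same stand exactly when they agree on all
covered sets of four taxa. Conversely, the binary trees displaying any
compatible set of quartets form a stand, with one locus for each quartet.
With a comprehensive taxon, the same statements hold for rooted triples.

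(B) A nearest neighbor interchange (NNI) at a clade with children $A,B$ and
sibling $D$ changes only the triples that meet all of $A$, $B$ and $D$. So
if there is a comprehensive taxon and the clade is not distinguished, both
such interchanges stay in the stand (cf.\ Chernomor et al.\ 2016).

(C) Let $P$ be a clade of a rooted binary tree $T$, and suppose that every
nontrivial clade properly contained in $P$ is distinguished. If $T'$ agrees
with $T$ on all covered triples in $P$, then $T'|P=T|P$.

Fact (C) is the criterion for rooted triples to define a tree (Steel 1992),
and we recall its proof. Let $P$ have children $C$ and $D$. By induction
$T'|C=T|C$ and $T'|D=T|D$. If $C$ is not a leaf, it is distinguished by a
triple $ab|d$, and in $T'$ the clade $\cl{C}=\cl{\{a,b\}}$ omits $d\in D$.
So in all cases $\cl{C}\not\supseteq\cl{D}$ in $T'$, and likewise
$\cl{D}\not\supseteq\cl{C}$. These clades are therefore disjoint, as
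required.

No comparable criterion is to be expected without a comprehensive taxon,
because deciding whether a stand contains a second tree is then NP-hard
(Bonet et al.\ 2012; Habib and Stacho 2013).

\section{New Results on Support}
\subsection{1. A consensus tree that is well supported throughout is correct}

For a tree $U$, define
\[
\theta(U)=1-\frac{1}{N(U)+c(U)},\qquad
c(U)=\begin{cases}
3&\text{if $U$ is binary,}\\
d&\text{if $U$ has one polytomy, of degree $d$,}\\
1&\text{if $U$ has two or more polytomies.}
\end{cases}
\]
Table~\ref{tab} lists the first values.

\begin{theorem}\label{main}
Let $\cS$ be any stand and $U$ any tree on the same taxa. If every split of
$U$ has frequency greater than $\theta(U)$ in $\cS$, then every split of
$U$ occurs in every tree of $\cS$. In particular, if $U$ is binary and all
its splits have frequency greater than $3/4$, then $\cS=\{U\}$.
\end{theorem}

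\begin{table}[ht]
\centering
\begin{tabular}{lccccccc}
\toprule
Degrees of polytomies & none & 4 & 4, 4 & 5 & 4, 4, 4 & 4, 5 & 6\\
Edges short of binary & 0 & 1 & 2 & 2 & 3 & 3 & 3\\
\midrule
$\theta(U)$ & $3/4$ & $6/7$ & $9/10$ & $19/20$ & $27/28$ & $45/46$ & $110/111$\\
\bottomrule
\end{tabular}
\caption{The support that all splits of a consensus tree must exceed to
guarantee that none is an artifact of a terrace.}
\label{tab}
\end{table}

The idea of the proof is that a departure from $U$ in one tree of the stand
can be copied into any other tree that agrees with $U$ nearby. It can
therefore be rare only if overlapping departures are common.

For $T\in\cS$, mark the interior edges of $U$ whose splits are absent from
$T$. The connected components of the marked edges are subtrees of $U$,
which we call the \emph{faults of $T$}. A \emph{fault} is a fault of some
tree in $\cS$. For a fault $\gamma$, let $N_\gamma$ be the product of
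$(2\deg(v)-5)!!$ over its vertices, with degrees taken in $U$.

\begin{proposition}\label{copy}
Let $\gamma$ be a fault, and let $p$ be the fraction of trees in $\cS$ that
have no fault sharing a vertex with $\gamma$. Then the split $\sigma$ of
any edge of $\gamma$ satisfies $1-f(\sigma)\ge p/N_\gamma$.
\end{proposition}

\begin{proof}
The edges of $U$ with exactly one end in $\gamma$ cut off taxon sets
$X_1,\dots,X_r$ that partition $X$. A binary tree in which each $X_i$ is
cut off by an edge consists of a \emph{center}, which is a binary tree with
leaves $1,\dots,r$, and a rooted pendant subtree on each $X_i$. Fix
$T_\gamma\in\cS$ having $\gamma$ as a fault, and let $T$ be any tree
counted by $p$. Both have this form. Let $T'$ have the center of $T_\gamma$
and the pendant subtrees of $T$.

The quartet on four taxa from four different sets $X_i$ depends only on the
center, so there $T'$ agrees with $T_\gamma$. Any other quartet depends
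only on the pendant subtrees, so there $T'$ agrees with $T$. By (A),
$T'\in\cS$. Like $T_\gamma$, the tree $T'$ lacks $\sigma$.

The map $T\mapsto T'$ forgets only the center of $T$. Since $T$ has all the
splits of $\gamma$, there are at most $N_\gamma$ possibilities for that
center. So at least $p|\cS|/N_\gamma$ trees of $\cS$ lack $\sigma$.
\end{proof}

It remains to find a fault that other faults can reach through only a few
edges. We use the familiar argument that intersection graphs of subtrees
are chordal (see Gavril 1974).

\begin{proof}[Proof of Theorem~\ref{main}]
Suppose that a fault exists. Write $N=N(U)$, and let $\varepsilon$ be the
largest value of $1-f(\sigma)$ over the splits of $U$. We must show that
$\varepsilon\ge1/(N+c(U))$.

Root $U$ at an interior vertex, using a polytomy if there is one. The
\emph{top} of a fault is its vertex nearest the root. Call a fault
\emph{lowest} if its top is as far from the root as possible, and let
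$\gamma$ be a lowest fault with top $v$. Suppose a fault $\delta$ shares a
vertex $u$ with $\gamma$. The tops of both lie on the path from $u$ to the
root, and the top of $\delta$ is not below $v$. Hence $\delta$ contains
$v$, and so contains an edge at $v$. Thus
$p\ge1-\deg(v)\varepsilon$ in Proposition~\ref{copy}. This gives
$N_\gamma\varepsilon\ge1-\deg(v)\varepsilon$, that is,
\begin{equation}\label{key}
\varepsilon\ge\frac1{N_\gamma+\deg(v)}.
\end{equation}
If $U$ has at most one polytomy, then $N_\gamma\le N$ and
$\deg(v)\le c(U)$, and we are done.

Now let $U$ have at least two polytomies and largest degree $\Delta$, so
that $N\ge3(2\Delta-5)!!\ge3(\Delta-1)$. If some lowest fault $\gamma$
misses a polytomy, then $N_\gamma+\deg(v)\le N/3+\Delta\le N+1$, and
(\ref{key}) again suffices. Otherwise the lowest faults contain the root.
Then every fault is lowest, and so contains every polytomy. All faults
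therefore share an edge on the path between two polytomies. Hence
$p\ge1-\varepsilon$, and Proposition~\ref{copy} gives
$\varepsilon\ge1/(N+1)$.
\end{proof}

Large trees are seldom well supported everywhere, so a local form is
useful. It says that a fully resolved, well supported group either is not a
group at all or is right in every detail.

\begin{corollary}\label{local}
Let $e$ be an interior edge of $U$, and suppose that $U$ has no polytomy on
one side of $e$. If the splits of $e$ and of all interior edges on that
side have frequency greater than $3/4$, then every tree in $\cS$ that has
the split of $e$ has all of these splits.
\end{corollary}

\begin{proof}
Otherwise some fault lies wholly on that side of $e$. Root $U$ at the other
end of $e$, and among these faults take one, $\gamma$, whose top $v$ is
farthest from the root. A fault meeting $\gamma$ either lies on the same
side or contains $e$, so as before it contains $v$. The argument for
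(\ref{key}) uses only the edges of $\gamma$ and the edges at $v$. It shows
that one of them has frequency at most $3/4$.
\end{proof}

\subsection{2. The thresholds are exact}

\begin{theorem}\label{sharp}
For every $k\ge0$ and all $d_1,\dots,d_k\ge4$, there are a tree $U$ whose
polytomies have degrees $d_1,\dots,d_k$ and a stand $\cS$ such that $U$ has
at least one split and all its splits have frequency exactly $\theta(U)$.
For $k\ge2$, the stand can be chosen to contain a tree that shares no split
with $U$.
\end{theorem}

The proof is in the Appendix. For $k=0$ it gives an example on twelve taxa.
Put $P=((1,2),(3,4))$, $Q=((5,6),(7,8))$ and $R=((9,10),(11,12))$. Then the
four trees
\[
\begin{array}{ll}
(P,Q,R), & ((1,3),(2,Q),(4,R)),\\
((5,7),(6,R),(8,P)),\qquad & ((9,11),(10,P),(12,Q))
\end{array}
\]
form a stand. Each of the nine splits of the first tree occurs in exactly
three of them.

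The constructions rest on a set of quartets that acts as a switch. Take
$m\ge2$ and taxa $a_i,b_i,x_i$ for $1\le i\le m$, and write $A=\{a_i\}$ and
$B=\{b_i\}$. Given rooted trees $G,H$ on $\{1,\dots,m\}$, place a copy of
$G$ on $A$ and a copy of $H$ on $B$, and join their roots by an edge.
Attaching every $x_i$ to the pendant edge of $a_i$ gives the \emph{left
tree} $L(G,H)$. Attaching every $x_i$ to the pendant edge of $b_i$ gives
the \emph{right tree} $R(G,H)$.

\begin{proposition}\label{switch}
The binary trees that display all the quartets
\begin{equation}\label{sw}
a_ia_j|b_kb_l\quad(i\ne j,\ k\ne l)\qquad\text{and}\qquad
a_ix_i|b_jx_j\quad(i\ne j)
\end{equation}
are exactly the binary left and right trees. No left tree shares a split
with a right tree.
\end{proposition}

\begin{proof}
Left and right trees display (\ref{sw}). Conversely, a binary tree
displaying (\ref{sw}) has an edge $e$ separating $A$ from $B$. If $x_i$
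were on the $B$ side and $x_j$ on the $A$ side, the paths from $a_i$ to
$x_i$ and from $b_j$ to $x_j$ would both use $e$. So all the $x_i$ are on
one side, which by symmetry we take to be the $A$ side. Root that side at
$e$.

For $j\ne i$, the path from $x_j$ up to $e$ avoids the path from $a_i$ to
$x_i$, so $x_j\notin\cl{\{a_i,x_i\}}$. No two of the clades
$\cl{\{a_i,x_i\}}$ are therefore nested, and so they are disjoint. Each
then equals $\{a_i,x_i\}$, and the tree is a left tree.

Finally, each split of a left tree separates some $b_i$ from $x_i$, and no
split of a right tree does.
\end{proof}

The case $m=2$ is the known example of three quartets on six taxa that are
displayed by exactly two trees (see Semple and Steel 2003, Chapter 6).

\subsection{3. A comprehensive taxon lowers the threshold to 60\%}

\begin{theorem}\label{sixty}
Let $\cS$ be a stand with a comprehensive taxon, and let $P$ be a clade of
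a rooted binary tree $T$. If every clade of $T$ contained in $P$ has
frequency greater than $3/5$, then $T'|P=T|P$ for all $T'\in\cS$. In
particular, if all clades of $T$ have frequency greater than $3/5$, then
$\cS=\{T\}$. The constant $3/5$ cannot be lowered.
\end{theorem}

Unlike Corollary~\ref{local}, this certifies the relationships within $P$
even if $P$ is not a clade of the true tree. We state the main step in a
form that also serves in the next section. Call a distribution on binary
trees \emph{level} if any two trees in the same stand have equal
probability.

\begin{proposition}\label{nni}
Suppose there is a comprehensive taxon and $\mu$ is level. Let $C$ be a
nontrivial clade of $T$ that is not distinguished, with children $A,B$ and
parent $E$. Then
\[
2\,\mu(A,B,C,E\text{ are all clades})\le1-\mu(C).
\]
\end{proposition}

\begin{proof}
Let $T'$ have all four clades. In $T'$ the children of $C$ are $A$ and $B$,
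and its sibling $D'$ lies in $E-C$. So $C$ is not distinguished in $T'$. By
(B), the two NNIs at $C$ give trees with the same probability as $T'$, and
both lack $C$. In either tree $\cl{C}=C\cup D'$, which identifies the
interchange and so recovers $T'$. Different trees $T'$ thus give disjoint
pairs of trees.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{sixty}]
Let $ab|c$ be a covered triple of $T|P$. The clade $\cl{\{a,b\}}$ of $T$
has positive frequency, so some tree in $\cS$ displays $ab|c$, and hence
all do. By (C), it suffices to show that every nontrivial clade properly
contained in $P$ is distinguished.

If not, let $C$ be a minimal one that is not, with children $A,B$ and
parent $E\subseteq P$. By (C), $T'|C=T|C$ for all $T'\in\cS$. So any tree
in $\cS$ with the clade $C$ also has $A$ and $B$. Proposition~\ref{nni}
gives $2(f(C)+f(E)-1)\le1-f(C)$, that is,
\[
3f(C)+2f(E)\le3.
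\]
This is impossible if both frequencies exceed $3/5$.

For the last claim, take the loci $\{\rho,a,b,c\}$ and $\{\rho,a,y\}$, and
$T=(((a,b),y),c)$. The stand consists of the five placements of $y$ on
$((a,b),c)$. Each of the clades $\{a,b\}$ and $\{a,b,y\}$ occurs in three
of them.
\end{proof}

These five trees are a standard illustration of a rogue taxon (Wilkinson
and Crotti 2017). Theorem~\ref{sixty} shows that no rooted terrace, however
large, is better hidden.

\subsection{4. Extension to sequences of any length}

With finite data, different bootstrap replicates select different terraces.
In each replicate, however, the optimal trees form a union of stands. If
ties are broken uniformly, the bootstrap distribution is therefore level,
whatever the data and whatever process generated them.

\begin{theorem}\label{finite}
Suppose there is a comprehensive taxon and $\mu$ is level. Let $P$ be a
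clade of a rooted binary tree $T$. If every clade of $T$ contained in $P$
has support greater than $7/9$, then $T'|P=T|P$ for all $T'$ in the stand
of $T$. In particular, support above $7/9$ on all clades implies that the
coverage is decisive for $T$.

Among level distributions the constant $7/9$ cannot be lowered, and without
a comprehensive taxon no constant below $1$ suffices.
\end{theorem}

\begin{proof}
If a nontrivial clade $C$ properly contained in $P$ is not distinguished,
Proposition~\ref{nni} gives
$2(\mu(A)+\mu(B)+\mu(C)+\mu(E)-3)\le1-\mu(C)$, that is,
\[
2\mu(A)+2\mu(B)+3\mu(C)+2\mu(E)\le7.
\]
This contradicts the hypothesis, so (C) applies.

To see that $7/9$ is attained, let $A=(a_1,a_2)$, $B=(b_1,b_2)$ and
$T=(((A,B),d),z)$. Cover every triple except those of the form
$\{a_i,b_j,d\}$. The stand of $T$ consists of $T$ and its two NNI neighbors
at $A\cup B$. Give each of these probability $1/9$. Give probability $2/9$
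to each of
\[
((((B,a_1),a_2),d),z),\qquad((((A,b_1),b_2),d),z),\qquad(((A,B),z),d).
\]
All nontrivial clades of these three trees are distinguished, so each is
alone in its stand and the distribution is level. Each of the four
nontrivial clades of $T$ has support $7/9$.

For the last claim, use the taxa of Proposition~\ref{switch} with $m\ge3$,
and fix a binary $G$. Take as loci the set $A\cup B$, the sets
$\{a_i,x_i,b_j,x_j\}$ for $i\ne j$, and the set $\{x_i,x_j,x_k,a_k\}$ for
each triple $ij|k$ of $G$. Every left tree displays $x_ix_j|a_kx_k$, while
$R(G,H)$ displays it exactly when $H$ displays $ij|k$. By
Proposition~\ref{switch}, the stand of $T=L(G,G)$ is $\{T,R(G,G)\}$, and
$L(G,H)$ is alone in its stand for every binary $H\ne G$.

For each of the $m-2$ nontrivial clades of $G$, choose a tree $H$ obtained
by one NNI at that clade. The uniform distribution on these trees $L(G,H)$,
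together with $T$ and $R(G,G)$, is level. Every split of $T$ has support at
least $1-2/m$, although the stand of $T$ contains a tree with none of its
splits.
\end{proof}

\subsection{5. Terraces can hide from triple and quartet support}

A single wandering taxon can destroy a split, which is a reason to measure
support on small sets of taxa instead (cf.\ Wilkinson 2003). There is also
a mathematical reason to expect a threshold for rooted triples. Kahn and
Saks (1984) proved that every finite partial order that is not total has
elements $x,y$ such that $x$ precedes $y$ in between $3/11$ and $8/11$ of
its linear extensions. A rooted stand is the counterpart for trees of a set
of linear extensions, with triples in place of comparisons, and like such a
set it is connected by local moves (Bordewich 2003; Mark et al.\ 2016). One
might therefore expect every stand with more than one tree to have a
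visibly uncertain triple. This is false.

\begin{theorem}\label{triples}
For every $\varepsilon>0$ there is a stand with a comprehensive taxon,
containing trees $T^*$ and $T_0$, such that
\begin{itemize}
\item[(i)] every rooted triple and every quartet of $T^*$ has frequency
greater than $1-\varepsilon$;
\item[(ii)] more than one fifth of the rooted triples of $T^*$ are not
displayed by $T_0$.
\end{itemize}
\end{theorem}

The proof is in the Appendix. The taxa are divided into many groups. In
almost every tree of the stand, just three groups are spread out. They can
interleave with the remaining groups in a vast number of ways, but only
when those groups sit exactly as they do in $T^*$. All the uncertainty in a
typical tree thus involves three groups, and by symmetry a given triple is
unlikely to meet them.

\section{Discussion}

A terrace can give a single false clade overwhelming support, but only at
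the cost of resolution or support elsewhere in the tree.
Theorems~\ref{main} and~\ref{sharp} give the exact cost. With long loci,
the weakest edge of a fully resolved tree has support either 100\% or at
most 75\%, and at most 60\% if some taxon is comprehensive. A tree that
lacks at most two edges, and has support above 95\% on the rest, contains
no artifact of a terrace. With three edges missing, support of 96\% is
compatible with every split being false (Table~\ref{tab}, degrees 4, 4, 4).

A comprehensive taxon is known to make terraces easier to compute with
(Sanderson et al.\ 2011). Theorems~\ref{sixty} and~\ref{finite} show that
it also makes them harder to overlook. The resulting guarantee applies to
each well supported subtree separately and survives sampling error.

The results have limits. They assume that tied trees are sampled uniformly,
which search heuristics need not do. A program that always returns the same
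tree from a terrace can hide it completely. Theorem~\ref{finite} excludes
ambiguity caused by coverage, but not other sources of error. Its extremal
examples are level distributions, and we have not shown that they arise by
resampling an alignment. The thresholds also do not apply to posterior
probabilities. By Theorem 4 in the arXiv version of Sanderson et al.\
(2015), a taxon without data is placed on each edge with limiting posterior
probability proportional to its length, so one very long edge can make a
wrong binary tree nearly certain.

Two questions remain. We do not know the exact thresholds for partly
resolved trees when there is a comprehensive taxon. Also, most of our
examples use many small loci, and it would be useful to know how far the
thresholds fall when there are only a few.

\section{References}
{\small
\rf Bonet M.L., Linz S., St.\ John K. 2012. The complexity of finding
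multiple solutions to betweenness and quartet compatibility. IEEE/ACM
Trans. Comput. Biol. Bioinform. 9:273--285.
\rf Bordewich M. 2003. The complexity of counting and randomised
approximation. D.Phil.\ thesis, University of Oxford.
\rf Chernomor O., von Haeseler A., Minh B.Q. 2016. Terrace aware data
structure for phylogenomic inference from supermatrices. Syst. Biol.
65:997--1008.
\rf Dobrin B.H., Zwickl D.J., Sanderson M.J. 2018. The prevalence of
terraced treescapes in analyses of phylogenetic data sets. BMC Evol. Biol.
18:46.
\rf Felsenstein J. 1985. Confidence limits on phylogenies: an approach
using the bootstrap. Evolution 39:783--791.
\rf Gavril F. 1974. The intersection graphs of subtrees in trees are
exactly the chordal graphs. J. Combin. Theory Ser. B 16:47--56.
\rf Habib M., Stacho J. 2013. Unique perfect phylogeny is intractable.
Theoret. Comput. Sci. 476:47--66.
\rf Kahn J., Saks M. 1984. Balancing poset extensions. Order 1:113--126.
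\rf Mark S., McLeod J.C., Steel M. 2016. A navigation system for tree
space. J. Graph Algorithms Appl. 20:247--268.
\rf Sanderson M.J., McMahon M.M., Stamatakis A., Zwickl D.J., Steel M.
2015. Impacts of terraces on phylogenetic inference. Syst. Biol.
64:709--726. arXiv:1410.8071.
\rf Sanderson M.J., McMahon M.M., Steel M. 2011. Terraces in phylogenetic
tree space. Science 333:448--450.
\rf Semple C., Steel M. 2003. Phylogenetics. Oxford University Press.
\rf Sharkey M.J., Leathers J.W. 2001. Majority does not rule: the trouble
with majority-rule consensus trees. Cladistics 17:282--284.
\rf Steel M. 1992. The complexity of reconstructing trees from qualitative
characters and subtrees. J. Classif. 9:91--116.
\rf Steel M., Sanderson M.J. 2010. Characterizing phylogenetically decisive
taxon coverage. Appl. Math. Lett. 23:82--86.
\rf Sumrall C.D., Brochu C.A., Merck J.W. 2001. Global lability, regional
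resolution, and majority-rule consensus bias. Paleobiology 27:254--261.
\rf Wilkinson M. 2003. Missing entries and multiple trees: instability,
relationships, and support in parsimony analysis. J. Vertebr. Paleontol.
23:311--323.
\rf Wilkinson M., Crotti M. 2017. Comments on detecting rogue taxa using
RogueNaRok. Syst. Biodivers. 15:291--295.
\par}

\section{Appendix: Proofs of Theorems~\ref{sharp} and~\ref{triples}}
\subsection{Proof of Theorem~\ref{sharp}}

By (A), we may specify each stand by quartets. Besides (\ref{sw}) we use
the following ones, where $i,j,l$ are distinct.
\begin{center}
\begin{tabular}{clll}
\toprule
Type & Quartet & Displayed by $L(G,H)$ & Displayed by $R(G,H)$\\
\midrule
1 & $a_ia_j|a_lb_1$ & iff $G$ displays $ij|l$ & iff $G$ displays $ij|l$\\
2 & $b_ib_j|b_la_1$ & iff $H$ displays $ij|l$ & iff $H$ displays $ij|l$\\
3 & $a_ia_j|a_lx_l$ & always & iff $G$ displays $ij|l$\\
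4 & $x_ix_j|a_lx_l$ & always & iff $H$ displays $ij|l$\\
\bottomrule
\end{tabular}
\end{center}
Recall that a rooted binary tree displays all the triples of a rooted tree
$G$ on the same leaves exactly when it resolves $G$.

\subsubsection{Two or more polytomies} Choose a rooted tree $G$ whose
nonbinary vertices have $d_1-1,\dots,d_k-1$ children, and a resolution $G'$
of $G$. Let $U=L(G,G')$, whose polytomies have the required degrees. Impose
(\ref{sw}), the quartets of type 1 for the triples of $G$, and those of
types 2 and 3 for the triples of $G'$.

By Proposition~\ref{switch} and the table, the stand consists of the $N(U)$
resolutions of $U$ and the single tree $R(G',G')$. That tree has no split
of $U$. So every split of $U$ has frequency $N(U)/(N(U)+1)=\theta(U)$.

\subsubsection{At most one polytomy} Let $d=d_1$ if $k=1$, and $d=3$ if
$k=0$. Put $m=d-1$ and fix a rooted binary tree $G$ on $\{1,\dots,m\}$. Let
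$G^+$ be $G$ with each leaf $i$ replaced by the cherry $(a_i,x_i)$. Take
$d$ copies of $G^+$ on disjoint taxon sets $X_1,\dots,X_d$, and join their
roots to a new vertex to form $U$. For each $s$, number the sets other than
$X_s$ from $1$ to $m$. A \emph{transversal for $s$} is a set
$B=\{b_1,\dots,b_m\}$ with $b_j$ in the $j$th of these sets. Impose:
\begin{itemize}
\item[(a)] all quartets $uu'|vv'$ with $u,u'\in X_s$, $v,v'\in X_t$ and
$s\ne t$;
\item[(b)] for each $s$ and each transversal $B$ for $s$, the quartets
(\ref{sw}) on $X_s\cup B$, and those of types 1 and 4 for the triples of
$G$.
\end{itemize}
Condition (b) says that the tree induced on $X_s\cup B$ is either $R(G,G)$
or $L(G,H)$ for some $H$.

Let $T_s$ be obtained from $R(G,G)$ on $X_s\cup B$ by replacing each $b_j$
with the copy of $G^+$ that contains it. Every resolution of $U$ satisfies
(a) and (b). So does $T_s$, because in $T_s$ each $X_t$ with $t\ne s$ is a
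pendant copy of $G^+$.

Conversely, let $T$ satisfy (a) and (b). In a binary tree, two subtrees
spanned by disjoint sets of leaves share an edge if they share a vertex. So
by (a), the subtrees spanned by the sets $X_s$ are disjoint. Deleting the
subtree spanned by $X_s$ therefore leaves pendant subtrees of $T$ whose
leaf sets are unions of other sets $X_t$. Choose a transversal $B$ for $s$.
There are two cases.

If $T|(X_s\cup B)$ is a left tree, all the $b_j$ lie in one of these
pendant subtrees. Then $X_s$ is a pendant copy of $G^+$ in $T$. If this
holds for every $s$, then $T$ resolves $U$.

If $T|(X_s\cup B)=R(G,G)$, the $b_j$ lie in different pendant subtrees, so
each $X_t$ with $t\ne s$ is cut off by an edge of $T$. The trees induced in
(b) for such a $t$ cannot be right trees. So $X_t$ is a pendant copy of
$G^+$, and $T=T_s$.

The stand thus consists of the resolutions of $U$ and $T_1,\dots,T_d$. A
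split of $U$ cuts off a subset of some $X_s$. It is absent from $T_s$, by
the last statement of Proposition~\ref{switch}, and is present in all the
other trees. Its frequency is $1-1/(N(U)+d)=\theta(U)$. \hfill$\Box$

\subsection{Proof of Theorem~\ref{triples}}

\subsubsection{The stand} Fix $w=2^t\ge4$ and $r>3w(3w+1)$. A third
parameter $M$ will tend to infinity, and implied constants may depend on
$w$ and $r$. Let $\Psi$ be the balanced rooted tree on $\{0,1\}^t$ whose
clades are the sets of strings with a given prefix. An \emph{index} is a
pair $i=(a,u)\in\mathbb Z_3\times\{0,1\}^t$, and $a$ is its \emph{type}.
Write $i\to j$ if the type of $j$ is $a+1$.

For each index $i$ there is a \emph{group} of taxa $G_i$, consisting of
\begin{itemize}
\item an \emph{anchor} $h_i$;
\item taxa $z_i^1,\dots,z_i^r$;
\item for each $j$ with $i\to j$, a \emph{comb} $V_{ij}$ of $M+1$ taxa,
which we write as $v^0,\dots,v^M$ when the comb is understood.
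\end{itemize}
Build a rooted tree $\Gamma_i$ on $G_i$, for $i$ of type $a$, as follows.
In $\Psi$, replace each leaf $u$ by the caterpillar
$(\cdots((v^0,v^1),v^2)\cdots,v^M)$ on $V_{i,(a+1,u)}$. Then attach
$h_i,z_i^1,\dots,z_i^r$ in turn, each above the current root. Let $K_i$ be
the clade of $\Gamma_i$ consisting of $h_i$ and the combs.

Let $\Psi_a$ be the copy of $\Psi$ on the anchors of type $a$, and let
$H=((\Psi_0,\Psi_1),\Psi_2)$. Define $T^*$ by replacing each $h_i$ in $H$
with $\Gamma_i$. Let $\cS$ be the set of rooted binary trees $T$ such that
\begin{itemize}
\item[(R1)] $T$ induces $H$ on the anchors and $\Gamma_i$ on each $G_i$;
\item[(R2)] $\cl{V_{ij}}\subseteq V_{ij}\cup G_j$ for every comb $V_{ij}$.
\end{itemize}
Given (R1), condition (R2) says that $T$ displays $v^0v^M|y$ for every
$y\notin V_{ij}\cup G_j$. So, after adding a root taxon $\rho$, the set
$\cS$ is a stand with a comprehensive taxon. It contains $T^*$.

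We use the following observation repeatedly.
\begin{equation}\label{nest}
\text{If $\cl{V}$ contains a taxon of another comb $V'$, then
$\cl{V'}=V'\subset\cl{V}$.}
\end{equation}
Indeed, by (R2) we have $V=V_{ij}$ and $V'=V_{jk}$, where $i,j,k$ have
three different types. The clades $\cl{V}$ and $\cl{V'}$ meet, so they are
nested, and $\cl{V'}\subseteq V'\cup G_k$ is disjoint from $V$. Hence
$\cl{V'}\subseteq(V\cup G_j)\cap(V'\cup G_k)=V'$.

\subsubsection{Counting by skeletons} The \emph{skeleton} $T^\circ$ of
$T\in\cS$ is obtained by deleting $v^1,\dots,v^{M-1}$ from every comb. It
satisfies (R1), (R2) and (\ref{nest}) with two-taxon combs $\{v^0,v^M\}$.
We call any tree with these properties a skeleton. The set of skeletons is
finite and does not depend on $M$.

In a skeleton, the \emph{spine} of a comb $V$ is the path from $v^0$ up to
the root of $\cl{V}$. Let $q(V)$ be the number of interior vertices of this
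path. One \emph{side subtree} hangs from each of them. Put
$Q(T^\circ)=\sum_Vq(V)$. We claim that
\begin{equation}\label{count}
\text{the number of trees in $\cS$ with skeleton $T^\circ$ is }
\Theta\big(M^{Q(T^\circ)}\big).
\end{equation}

For the lower bound, note that the spines are edge-disjoint by
(\ref{nest}). Attach the deleted taxa of each comb $V$ to its spine as
single leaves, in order from the bottom. There are
$\binom{M-1+q(V)}{q(V)}$ ways to do so. A new taxon of $V$ enters
$\cl{V'}$ only if the taxon $v^0$ of $V$ already lies there, so (R2) is
preserved. By (R2), each comb of $G_i$ is then a clade of $T|G_i$, and it
has the required shape. So (R1) holds as well.

For the upper bound, let $T\in\cS$ have skeleton $T^\circ$. Each deleted
taxon of $V$ joins $T^\circ$ on an edge below the root of $\cl{V}$. Taxa of
different combs cannot join on the same edge. Otherwise each of
$\cl{V},\cl{V'}$ would contain a taxon of the other comb in $T$, contrary
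to (\ref{nest}). So we may count the placements of each comb separately.

Since $T|V$ is a caterpillar, each deleted taxon of $V$ either attaches to
the spine as a single leaf or enters a side subtree (possibly on its stem).
Each side subtree receives at most one, and the taxa occur in a fixed order
along the spine. There are $O(1)$ choices for the edges used in side
subtrees. There are then at most $M^{q(V)}$ ways to divide the remaining
taxa among the $q(V)+1$ edges of the spine. These choices determine the
placement, which proves (\ref{count}).

It follows that all but a fraction $O(1/M)$ of the trees in $\cS$ have a
skeleton that maximizes $Q$.

\subsubsection{The maximizing skeletons} In this part, all sets and trees
are restricted to the taxa of the skeleton. Let $C_1,\dots,C_q$ be the leaf
sets of the side subtrees of $V_{ij}$, listed from the bottom. By (R1) and
(R2),
\begin{equation}\label{chain}
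C_1\subset C_1\cup C_2\subset\dots\subset C_1\cup\dots\cup C_q
\end{equation}
is a strictly increasing chain of clades of $\Gamma_j$. By (\ref{nest}),
none of these clades contains just one taxon of a comb. The longest such
chains in $\Gamma_j$ run from a comb to $G_j$ and have $r+t+2$ members.
Hence
\begin{equation}\label{qmax}
q(V_{ij})\le r+t+2,\quad\text{with equality only if }
\cl{V_{ij}}=V_{ij}\cup G_j.
\end{equation}

We first construct a skeleton for which $Q$ equals
\[
Q^*=3(w-1)(r+t+2)+3.
\]
Select one index of each type. For each $j$, let $V_{ij}=\{v^0,v^M\}$ be
the comb with $i$ selected and $i\to j$. If $j$ is not selected, replace
$h_j$ in $H$ by $\Gamma_j$, with $v^0$ attached as the sibling of one comb
of $\Gamma_j$ and $v^M$ attached above the root of $\Gamma_j$. This gives
$q(V_{ij})=r+t+2$. If $j$ is selected, replace $h_j$ by
$((v^0,h_j),v^M)$, which gives $q(V_{ij})=1$. Finally, attach the taxa
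$z_i^1,\dots,z_i^r$ of the selected groups in order above the root of the
whole tree. The combs of a selected group of type $a$ are then arranged as
in $\Psi_{a+1}$, while its anchor lies in $\Psi_a$. So (R1) and (R2) hold,
and $Q=Q^*$.

Now take any skeleton with $Q\ge Q^*$. Say that $V_{ij}$ \emph{captures}
$j$ if $K_j\subseteq\cl{V_{ij}}$, and call $j$ \emph{free} if no comb
captures it. If $j$ is captured, then by (\ref{nest}) each of its own combs
is a clade. These combs have $q=0$ and capture nothing.

For fixed $j$, the $w$ clades $\cl{V_{ij}}$ are disjoint, since by (R2) no
two are nested. So $Q_j=\sum_iq(V_{ij})$ is at most the number of taxa of
$G_j$ in these clades. In all cases $Q_j\le|G_j|=2w+1+r$. If $j$ is free,
each set $\cl{V_{ij}}\cap G_j$ is empty or is a clade of $\Gamma_j$ not
containing $K_j$. It is therefore a subset of $K_j$ or a single taxon
$z_j^l$, and so $Q_j\le(2w+1)+w$. If there are $F$ free indices, we obtain
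\[
3(w-1)r<Q\le3w(3w+1)+(3w-F)r.
\]
Since $r>3w(3w+1)$, this forces $F\le3$. If some type had no free index,
all $w\ge4$ indices of the next type would be free. So there is exactly one
free index of each type.

For each $j$, only the comb $V_{ij}$ with $i$ free can now contribute to
$Q_j$. Suppose that $j$ is also free. Every captured $k$ with $j\to k$ is
captured by $V_{jk}$. That comb is then not a clade, so by (\ref{nest}) it
is disjoint from $\cl{V_{ij}}$. The only possible members of the chain
(\ref{chain}) are thus $\{h_j\}$, the sets $\{z_j^l\}$, and the one
remaining comb of $G_j$. No two of these are nested, so $Q_j\le1$.

Together with (\ref{qmax}), this gives $Q\le Q^*$. So $Q^*$ is the maximum,
and in every maximizing skeleton equality holds in (\ref{qmax}) for each
captured $j$ and the free $i$ with $i\to j$.

\subsubsection{Proof of (i)} Let $T\in\cS$ have a maximizing skeleton, and
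let $Y$ be the union of its captured groups. For each captured $j$, the set
$V_{ij}\cup G_j$ is a clade of $T$, where $i$ is free. So $G_j$ is a clade
of $T|Y$. By (R1), it follows that $T|Y=T^*|Y$.

Fix a type and a string $g\in\{0,1\}^t$. Add $g$ coordinatewise modulo 2 to
the string of every index of that type, and relabel the taxa accordingly.
Adding $g$ is an automorphism of $\Psi$, so this relabeling preserves
$\cS$ and $Q$. Among the trees with a maximizing skeleton, each index is
therefore free in a fraction exactly $1/w$.

A triple or quartet meets at most four groups. So its resolution in $T^*$
has frequency at least $1-4/w-O(1/M)$. Choosing $w>8/\varepsilon$, then
$r$, and then $M$ large proves (i).

\subsubsection{Proof of (ii)} Form $T_0$ from $H$ by attaching every comb
$V_{ij}$, as a pendant caterpillar, to the pendant edge of $h_j$. Then
attach the taxa $z_i^1,\dots,z_i^r$ of every group in order above the root.
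Conditions (R1) and (R2) hold, so $T_0\in\cS$.

Consider three comb taxa from groups of types $0$, $1$ and $2$. In $T^*$,
the taxon of type $2$ is the outgroup of this triple. In $T_0$, a comb from
a group of type $a$ lies within $\Psi_{a+1}$, so the taxon of type $1$ is
the outgroup. As $M\to\infty$, such triples make up a fraction of all
triples that tends to $2/9>1/5$. \hfill$\Box$

\end{document}
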